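# ON THE SECOND TERM IN THE PROBABILITY OF LARGE DEVIATIONS OF FAMILIES OF SAMPLE MEANS

Claude

*Autonomous unpublished manuscript*

## 1. General Summary

Sethuraman [17] found the exponential rate of the probability that some member of a family of sample means deviates by $\epsilon$. We study the remainder that is left in the logarithm of this probability when the leading term is removed.

Our first result concerns any separable family whose envelope has all exponential moments, and almost every $\epsilon$ at which the rate is finite. It bounds the remainder above and below by the same expression in a log-likelihood integral $H$. The error is of order $H^2/n+\log n$ for bounded families, with an extra logarithmic factor otherwise. No compactness, entropy condition or central limit theorem is assumed.

Our second result concerns the convex sets in $R^k$, $k\ge2$, under a continuous positive density on a convex body. Here the remainder is asymptotic to a constant times $n^{(k-1)/(k+1)}$, and the constant is obtained by maximizing an affine surface area.

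## 2. Introduction and Summary

Let $X_1,X_2,\dots$ be independent with common law $\mu$ on a measurable space, and let $\mu_n$ be the sample measure. Write $\mu f=\int f\,d\mu$ and $S_nf=\sum_{i\le n}f(X_i)$.

Let $\mathcal F$ be a family of measurable functions with $|f|\le g$, where $\mu e^{tg}<\infty$ for all $t$. We assume that $\mathcal F$ is *separable*: each member is a pointwise limit of a sequence from one countable subfamily. Put
$$\mathcal G=\{\pm(f-\mu f):f\in\mathcal F\},\qquad D_n=\sup_{f\in\mathcal F}|\mu_nf-\mu f|=\frac1n\sup_{f\in\mathcal G}S_nf .$$
For $f\in\mathcal G$ and $\epsilon>0$ let
$$\Lambda_f(t)=\log\mu e^{tf},\qquad I_f(\epsilon)=\sup_{t\ge0}\{t\epsilon-\Lambda_f(t)\},\qquad I=I(\epsilon)=\inf_{f\in\mathcal G}I_f(\epsilon).$$
In the notation of [17], $I=-\log\rho(\mathcal F,\epsilon)$. When $I<\infty$, define $R_n$ by
$$\log P\{D_n\ge\epsilon\}=-nI+R_n. \tag{1}$$
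The theorems of [17] say that $R_n=o(n)$ for distribution functions, equicontinuous families, convex sets and several other families. We ask what $R_n$ is.

Call $\epsilon$ *regular* if $I(\epsilon)<\infty$ and $\liminf_{\delta\downarrow0}(I(\epsilon)-I(\epsilon-\delta))/\delta<\infty$. Since $I$ is monotone, almost every $\epsilon$ with $I(\epsilon)<\infty$ is regular. For a family of sets whose measures are dense in $[0,1]$, every $\epsilon\in(0,1)$ is regular (see Section 3).

Fix a regular $\epsilon$, and let $T$ and $s_0$ be the constants of Lemma 1 below. Let $t_f$ maximize $t\epsilon-\Lambda_f(t)$ on $[0,T]$, and let $J_f$ be the maximum. Put
$$\ell_f=t_ff-\Lambda_f(t_f).$$
When $J_f\le I+s_0$, the restriction $t\le T$ is inactive, so that $J_f=I_f(\epsilon)$ and $e^{\ell_f}$ is Cramér's tilted density. For $\mathcal E\subset\mathcal G$ and $s>0$ define
$$H_n(\mathcal E)=\sup_{\mathcal E'\subset\mathcal E\text{ finite}}\log E\max_{f\in\mathcal E'}e^{S_n\ell_f},\qquad H_n(s)=H_n(\{f:J_f\le I+s\}). \tag{2}$$
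Finally, let $L_n(h)=1$ if $g$ is bounded, and $L_n(h)=\log(e+n/h)$ otherwise. Put $e_n(h)=L_n(h)^2h^2/n$, with $e_n(0)=0$.

**Theorem 1.** *Let $\mathcal F$ be as above and let $\epsilon$ be regular. There are constants $C$ and $n_0$, depending only on $\epsilon,T,s_0$ and the law of $g$, such that for $n\ge n_0$*
$$\sup_{s>0}\big\{H_n(s)-ns-Ce_n(H_n(s))\big\}-C\log n\ \le\ R_n\ \le\ \sup_{s>0}\big\{H_n(s)-ns\big\}+C\log n. \tag{3}$$
*If $D_n\to0$ in probability, then $H_n(\mathcal G)=o(n)$. In that case $e_n(H_n(s))=o(H_n(s))$ uniformly in $s$.*

The coefficient of $H_n(s)$ is one on both sides of (3). If $I_f(\epsilon)$ is the same for all $f\in\mathcal G$, the theorem reads
$$R_n=H+O(e_n(H)+\log n),\qquad H=H_n(\mathcal G).$$
For any bounded family with $H_n(\mathcal G)=O(\sqrt{n\log n})$, it gives the probability itself to within a power of $n$. With constants as uniform as those stated, the term $H^2/n$ cannot be reduced; an example follows the proof.

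The families in Theorems 1 and 2 of [17] satisfy all the hypotheses on $\mathcal F$. At regular $\epsilon$, those theorems are the consequence $R_n=o(n)$.

For convex sets we can evaluate the remainder. For $0<\epsilon<1$ let $p$ be the minimizer on $(0,1-\epsilon)$ of
$$d(x)=(x+\epsilon)\log\frac{x+\epsilon}{x}+(1-x-\epsilon)\log\frac{1-x-\epsilon}{1-x},$$
and put $a=(p+\epsilon)/p$ and $b=(1-p-\epsilon)/(1-p)$. The number $\rho^*(\epsilon)$ of [17] is $e^{-d(p)}$.

**Theorem 2.** *Let $k\ge2$, $\gamma=(k-1)/(k+1)$ and $0<\epsilon<1$. Let $\mu$ be carried by a convex body $K\subset R^k$, with a density $w$ that is continuous and positive on $K$. For convex bodies $A\subset K$ put*
$$\Omega(A)=\int_{\partial A}w^{\gamma}\kappa^{1/(k+1)}\,dS,\qquad \Omega^*(x)=\sup\{\Omega(A):\mu(A)=x\},$$
*where $\kappa$ is the Gauss curvature, which exists almost everywhere. Then, with the supremum taken over all closed convex sets,*
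$$\log P\Big\{\sup_A|\mu_n(A)-\mu(A)|\ge\epsilon\Big\}=n\log\rho^*(\epsilon)+(\Gamma+o(1))\,n^{\gamma},$$
*where*
$$\Gamma=\max\{\tau(a,b)\,\Omega^*(p),\ \tau(b,a)\,\Omega^*(1-p)\}\in(0,\infty).$$
*The constants $\tau(a,b)$ and $\tau(b,a)$, defined in (13), depend only on $k$ and $\epsilon$.*

We have no closed form for $\tau$. Section 3 contains the lemmas, and Section 4 proves the two theorems. Section 5 shows that, for the uniform law on an ellipsoid, the deviating convex set is nearly an ellipsoid. It also finds the order of $R_n$ for two other families of the kinds treated in [17].

The first-order theory was extended by Groeneboom, Oosterhoff and Ruymgaart [10]. Wu [20] and Arcones [2] gave necessary and sufficient conditions for the large deviation principle for empirical processes. These results give $R_n=o(n)$. For a single function, $R_n=-\frac12\log n+O(1)$ by Bahadur and Rao [3]. Balsubramani [4] gives an exact information identity for general deviation events, with estimates on finite alphabets. Upper bounds under entropy conditions are due to Alexander [1] and Talagrand [19].

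The closest relatives of Theorem 1 are Gaussian. Lifshits [12] expressed the tail of a Gaussian supremum through its Laplace transform, and Samorodnitsky [15] estimated the second term of such tails by entropy. The quantity (2) is Shtarkov's minimax regret [18]. Grünwald and Mehta [11] attached it to a function class by tilting, and bounded it by entropy and Rademacher averages. Mourtada [14] found its order in Gaussian models.

Our proof of the lower bound in (3) combines Han's inequality with a resampling identity in the spirit of Stein's method; compare Chatterjee [8]. Affine perimeter governs a different rare event in Bárány [5]. Approximation by paraboloids is familiar in the theory of affine surface area; see Ludwig and Reitzner [13].

## 3. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. Once $T$ is fixed, put
$$u=1+T(g+\mu g)+\log\mu e^{T(g+\mu g)}.$$
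Then $|\ell_f|\le u$, and $u$ has all exponential moments. Also
$$S_n\ell_f-nJ_f=t_f(S_nf-n\epsilon),\qquad 0<t_f\le T. \tag{4}$$

**Lemma 1.** *If $\epsilon$ is regular, there are $T<\infty$ and $s_0\in(0,1]$ such that $J_f\le I+s_0$ implies $\Lambda_f'(t_f)=\epsilon$. For such $f$ we have $J_f=I_f(\epsilon)=\mu(\ell_fe^{\ell_f})$, and the variance of $\ell_f$ under $e^{\ell_f}\mu$ is at least a constant $v>0$. In particular, $J_f\ge I$ for every $f$.*

**Proof.** Suppose the first assertion fails. Then there are $f_j$ with $\Lambda_{f_j}'<\epsilon$ and $t\epsilon-\Lambda_{f_j}(t)\le I+1/j$ on $[0,j]$. Along a subsequence the laws of $f_j$ converge. By the envelope condition, $\Lambda_{f_j}$ and its derivative converge locally uniformly to $\Lambda$ and $\Lambda'$, where $\Lambda$ is the cumulant function of a centred law.

For all $t\ge0$ we have $\Lambda'(t)\le\epsilon$ and $t\epsilon-\Lambda(t)\le I$. The second inequality shows that the law is nondegenerate. So $\Lambda$ is strictly convex and $\Lambda'<\epsilon$ everywhere.

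For $0<\delta<\epsilon$, the function $t(\epsilon-\delta)-\Lambda(t)$ is at most $I-\delta t$. It therefore has a maximizer $t_\delta$, with $\Lambda'(t_\delta)=\epsilon-\delta$, and $t_\delta\to\infty$ as $\delta\downarrow0$. Now
$$I(\epsilon-\delta)\le\lim_jI_{f_j}(\epsilon-\delta)\le I-\delta t_\delta,$$
which contradicts regularity.

The identities for $J_f$ follow from $\Lambda_f'(t_f)=\epsilon$. Since $\Lambda_f(t)\le Ct^2$ on $[0,1]$, we have $I\ge c$. With $Q=e^{\ell_f}\mu$,
$$1-e^{-I}\le Q(e^{-\ell_f}-e^{-J_f})\le Q(|\ell_f-J_f|e^{-\ell_f})\le(\operatorname{Var}_Q\ell_f)^{1/2}(\mu e^u)^{1/2}.$$
This gives $v$. ∎

In the next three lemmas, $n\ge2$, $\mathcal E\subset\mathcal G$ is finite and nonempty, and $H=H_n(\mathcal E)$. Put
$$M=\max_{\mathcal E}S_n\ell_f,\qquad M'=\max_{\mathcal E}S_{n-1}\ell_f,\qquad \Delta=M-M',\qquad d\tilde P=e^{M-H}dP.$$
Given $X_1,\dots,X_{n-1}$, regard $\Delta$ as a function of $X_n$, and put $Z=\mu e^\Delta$. If $f'$ attains $M'$, then
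$$-u\le\ell_{f'}\le\Delta\le u,\qquad 1\le Z\le\mu e^u. \tag{5}$$
Under $\tilde P$, the conditional density of $X_n$ is $e^\Delta/Z\le e^u$. We write $E'$, $\operatorname{Var}'$ and $\operatorname{Cov}'$ for operations under this conditional law, and $\operatorname{Ent}'W=E'[W\log(W/E'W)]$.

**Lemma 2.** *Let $W$ be a positive function of $M$ whose logarithm is Lipschitz. Then*
$$\tilde E[W(M/n-\Delta)]+\tilde E[W\log Z]\le\frac Hn\tilde EW+\tilde E\operatorname{Ent}'W, \tag{6}$$
*and both terms on the left are nonnegative. Moreover, $H_n(\mathcal E)$ is nondecreasing in $n$ and $H_n(\mathcal E)/n$ is nonincreasing.*

**Proof.** Normalize so that $\tilde EW=1$. Let $Q=W\tilde P$, an exchangeable law for $(X_1,\dots,X_n)$. Its relative entropy with respect to $\mu^n$ is
$$E_QM-H+E_Q\log W\ \ge\ E_QM-H.$$
By Han's inequality [6, Chapter 4], relative entropy with respect to a product law is at most the sum of the mean conditional relative entropies of each coordinate given all the others. The conditional density of $X_n$ under $Q$ is $We^\Delta/(ZE'W)$. Hence
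$$E_QM-H\le n\big(E_Q\Delta-E_Q\log Z+\tilde E\operatorname{Ent}'W\big),$$
which is (6).

If $f$ attains $M$, deleting $X_i$ lowers the maximum by at most $\ell_f(X_i)$. Summing over $i$ and using exchangeability gives $nE_Q\Delta\le E_QM$. Together with $Z\ge1$, this proves nonnegativity.

Finally, $e^{H_{n-1}(\mathcal E)-H}=\tilde E(1/Z)$. This is at most $1$. It is at least $e^{-H/n}$, by Jensen's inequality and (6) with $W=1$. ∎

Now suppose in addition that $J$ and $h$ are numbers with
$$J-1/n\le J_f\le J\le I+s_0\quad(f\in\mathcal E),\qquad h\ge H+1. \tag{7}$$
Put $Y=M-nJ$ and $L=L_n(h)$.

**Lemma 3.** *Under (7) we have $\operatorname{Var}'\Delta\ge v/2-C\log Z$. For $W$ as in Lemma 2,*
$$\Big|\frac1n\tilde E[WY]-\tilde E\operatorname{Cov}'(W,\Delta)\Big|+\tilde E[W\log Z]\le CL\Big(\frac hn\tilde EW+\tilde E\operatorname{Ent}'W\Big). \tag{8}$$

**Proof.** Write $\ell=\ell_{f'}$. By (5), the function $\zeta=e^\Delta-e^\ell$ satisfies $0\le\zeta\le e^u$ and $\mu\zeta=Z-1\le C\log Z$. The mean value theorem gives
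$$|\Delta e^\Delta-\ell e^\ell|\le2u\zeta,\qquad |\Delta^2e^\Delta-\ell^2e^\ell|\le3u^2\zeta.$$
By the Cauchy–Schwarz inequality, $\mu(u^2\zeta)\le C\sqrt{\log Z}$. Lemma 1 then gives
$$\operatorname{Var}'\Delta\ge v-C\sqrt{\log Z}\ge v/2-C\log Z.$$

If $g$ is bounded, $\mu(u\zeta)\le C\log Z$. Otherwise, splitting at $u=L$ gives $\mu(u\zeta)\le CL\log Z+Ce^{-L}$, and $e^{-L}\le h/n$. Since $\mu(\ell e^\ell)=J_{f'}$, in both cases
$$|E'\Delta-J|\le CL\log Z+Ch/n.$$
Insert this and (6) in the identity
$$\frac1n\tilde E[WY]-\tilde E\operatorname{Cov}'(W,\Delta)=\tilde E[W(M/n-\Delta)]+\tilde E[W(E'\Delta-J)].$$
This proves (8). ∎

The next lemma is the main step. Under $\tilde P$, the variable $Y$ may be of the order of $H$, so a direct change of measure would lose the whole second term. We use (8) to show that the law of $Y$ has enough mass much closer to zero.

**Lemma 4.** *There are $\delta_0>0$ and $n_0$ such that, if (7) holds, $h\le\delta_0n$ and $n\ge n_0$, then*
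$$\log P\{\max_{\mathcal E}S_nf\ge n\epsilon\}\ge-nJ+H-C(e_n(h)+\log n).$$

**Proof.** Put $\beta=Lh/n+n^{-1/2}$. Then $1\le n\beta^2\le2e_n(h)+2$. By the choice of $\delta_0$ and $n_0$ we can make $L\beta$ as small as we wish, and the constants below do not depend on this choice.

Write $Y=Y'+\Delta$, where $Y'=M'-nJ$. We shall use the inequality
$$\operatorname{Ent}'W\le E'(W-y)^2/y,$$
valid for any $y>0$ that depends only on $X_1,\dots,X_{n-1}$. It follows from $x\log x-x+1\le(x-1)^2$.

*Step 1: the size of $Y$.* Take $W=e^{\theta Y}$ with $|\theta|\le\beta$. Then
$$|\operatorname{Cov}'(W,\Delta)|\le C\beta E'W,\qquad \operatorname{Ent}'W\le C\beta^2E'W.$$
By (8), the derivative of $\log\tilde Ee^{\theta Y}$ is at most $Cn\beta$ in absolute value. So $\tilde Ee^{\beta|Y|}\le2e^{Cn\beta^2}$, and Jensen's inequality gives
$$\tilde E|Y|\le Cn\beta. \tag{9}$$

*Step 2: the mass near a given point.* Let $0\le z\le n\beta$ and $\pi=\tilde Ee^{-|Y-z|/2}$. Let $\theta=C_0\beta\le1/4$, with $C_0$ to be chosen. For $\sigma=\pm1$ put
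$$V=\sigma(Y-z),\qquad V'=\sigma(Y'-z),\qquad W=\psi(V),\qquad \psi(y)=\frac{e^{-\theta y}}{1+e^{-y}}.$$
Since $\log\psi$ is 1-Lipschitz, $e^{-u}\le W/\psi(V')\le e^u$. In particular $E'W$ is comparable with $\psi(V')$.

If $V'\ge0$, then
$$W=e^{-\theta V'}\big[1-\theta\sigma\Delta+O\big((\theta^2+e^{-V'})e^{3u}\big)\big].$$
If $V'<0$, then $\psi(V')\le e^{-|V'|/2}$, so $E'W$, $\operatorname{Cov}'(W,\Delta)$ and $\operatorname{Ent}'W$ are all $O(e^{-|V'|/2})$. In both cases,
$$\sigma\operatorname{Cov}'(W,\Delta)\le(-\theta\operatorname{Var}'\Delta+C\theta^2)E'W+Ce^{-|V'|/2},$$
$$\operatorname{Ent}'W\le C\theta^2E'W+Ce^{-|V'|/2}.$$

We have $e^{-|V'|/2}\le CE'e^{-|V|/2}$, and hence $\tilde Ee^{-|V'|/2}\le C\pi$. Also $y\psi(y)\ge-Ce^{-|y|/2}$, so
$$\frac\sigma n\tilde E[WY]\ge-\beta\tilde EW-C\pi.$$
Combining these estimates with both parts of Lemma 3 gives
$$(\theta v/2-C\beta-CL\theta^2)\,\tilde EW\le CL\pi.$$
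Choose $C_0$ large and then $L\beta$ small, so that the bracket is at least $\theta v/4$.

Add the resulting inequalities for $\sigma=\pm1$, and use $\psi(y)+\psi(-y)\ge\frac12e^{-\theta|y|}$. Jensen's inequality and (9) yield
$$\pi\ge\frac{c\theta}{L}\tilde Ee^{-\theta|Y-z|}\ge e^{-\Theta},\qquad \Theta=C_1(n\beta^2+\log n),$$
where $C_1$ does not depend on $z$.

*Step 3: change of measure.* Take $z=2\Theta+2$. This is at most $n\beta$ when $\beta$ is small and $n$ is large. Then
$$\tilde P\{0\le Y\le2z\}\ge\pi-e^{-z/2}\ge\tfrac12e^{-\Theta}.$$
Since $dP/d\tilde P=e^{H-nJ-Y}$, we obtain $\log P\{Y\ge0\}\ge H-nJ-5\Theta-5$. By (4) and (7), $Y\ge0$ implies $\max_{\mathcal E}S_nf\ge n\epsilon$. ∎

**Lemma 5.** *If $D_n\to0$ in probability, then $H_n(\mathcal G)=o(n)$.*

**Proof.** By (2) it suffices to treat a countable subfamily $\mathcal L$ of the $\ell_f$. The envelope is integrable, so $ED_n\to0$. Moreover $\ell_f-\mu\ell_f=t_ff$.

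Fix $B>0$. By symmetrization and the contraction principle [6, Chapter 11], the functions $|\ell-\ell'|\wedge B$, with $\ell,\ell'\in\mathcal L$, satisfy the uniform law of large numbers in mean. On any fixed sample, the value vectors of $\mathcal L$ form a bounded set. These two facts show that $\mathcal L$ is totally bounded for the distance $\mu(|\ell-\ell'|\wedge B)$.

Cover $\mathcal L$ by finitely many balls of radius $\delta$. In the ball with centre $\ell_0$,
$$S_n\ell\le S_n\ell_0+U_n+S_n(2u1_{\{2u>B\}}),$$
where $U_n$ is the supremum of $S_n(|\ell-\ell_0|\wedge B)$ over the ball. Thus $EU_n\le n(\delta+o(1))$. The inequality for self-bounding functions [6, Theorem 6.12], applied to $U_n/B$, gives
$$\log Ee^{tU_n}\le(e^{tB}-1)EU_n/B.$$
Hölder's inequality, with exponents $1+\eta,t,t$ whose reciprocals sum to one, now gives
$$\limsup_n\frac{H_n(\mathcal G)}n\le C\eta+\frac{e^{tB}\delta}{tB}+\frac1t\log\mu\exp(2tu1_{\{2u>B\}}).$$
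Let $\delta\to0$, then $B\to\infty$, then $\eta\to0$. ∎

We turn to families of sets. Here $\mathcal G$ consists of the centred indicators of the sets and of their complements. A set of measure $x$ has $I_f(\epsilon)=d(x)$, where $d=\infty$ outside $(0,1-\epsilon]$.

The function $d$ is strictly convex, and its derivative runs from $-\infty$ to $\infty$. So $p$ exists and is unique. The equation $d'(p)=0$ and the identity $pa+(1-p)b=1$ give
$$\lambda:=\log(a/b)=a-b,\qquad d(p)=\lambda\epsilon+1-b+\log b. \tag{10}$$
If the measures of the sets are dense in $[0,1]$, then $I(\epsilon)=d(p)$. By the joint convexity of relative entropy, this is a finite convex function of $\epsilon\in(0,1)$. Every such $\epsilon$ is therefore regular. For a set of measure $p$, the density $e^{\ell_f}$ equals $a$ on the set and $b$ off it.

We need a Poisson version of (2). In Lemmas 6–9, $a$ and $b$ may be any two distinct positive numbers. Let $\xi$ be a Poisson process on $R^k$ with finite intensity $\nu$. Put
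$$L_A=a^{\xi(A)}b^{\xi(A^c)}e^{(1-a)\nu(A)+(1-b)\nu(A^c)},\qquad \mathcal H(\mathcal A,\nu)=\sup_{\mathcal A'\subset\mathcal A\text{ finite}}\log E\max_{A\in\mathcal A'}L_A.$$
Each $L_A$ has mean one. So $\mathcal H\ge0$, with equality exactly when all the sets agree $\nu$-almost everywhere. Also $e^{\mathcal H}$ is increasing and subadditive in $\mathcal A$. We write $|B|$ for volume and $m=k-1$, so that $\gamma=m/(m+2)$.

**Lemma 6.**

(i) $\mathcal H(\mathcal A,\nu)\le\mathcal H(\mathcal A,\nu+\nu')\le\mathcal H(\mathcal A,\nu)+\mathcal H(\mathcal A,\nu')$.

(ii) *Let $\nu_j$ be finitely many measures carried by disjoint sets, on which the traces of $\mathcal A$ can be chosen independently of one another. Then $\mathcal H(\mathcal A,\sum\nu_j)=\sum\mathcal H(\mathcal A,\nu_j)$.*

(iii) *If $\nu$ is $t$ times Lebesgue measure on a convex body $B$, and each $A\cap B$ is convex, then $\mathcal H(\mathcal A,\nu)\le C(t|B|)^\gamma$.*

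**Proof.** The variable $L_A$ factorizes over a sum of independent Poisson processes. This gives (ii) and the second inequality in (i). The first inequality follows from Jensen's inequality on integrating out the second process.

A bracket of size $\delta$ is a family $\{A:A^-\subset A\subset A^+\}$ in which $A^+\setminus A^-$ has measure at most $\delta$. Bounding $L_A$ pointwise on $A^+\setminus A^-$ shows that such a family has $\mathcal H\le|a-b|\,\nu(A^+\setminus A^-)$. A single bracket proves (iii) when $t|B|\le1$.

Otherwise, by John's theorem, a volume-preserving affine map sends $B$ into a cube of volume $C|B|$. By Bronshtein's theorem [7], [9, Chapter 8], the convex subsets of the unit cube are covered by $\exp(C\delta^{-m/2})$ brackets of Lebesgue size $\delta$, for $0<\delta\le1$. So $\mathcal H\le C\delta^{-m/2}+Ct|B|\delta$. Take $\delta=(t|B|)^{-2/(m+2)}$. ∎

Let $\Phi$ be a uniformly bounded family of continuous functions on a bounded set $D\subset R^m$. Write $\mathcal H_t(\Phi,D)$ for the value of $\mathcal H$ on their epigraphs, when $\nu$ is $t$ times Lebesgue measure on $D\times[-N,N]$ and $N$ is large. This value does not depend on $N$. It is unchanged when one affine function is added to all members of $\Phi$.

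If $\Phi$ consists of the functions $y\varphi_0(Gx+z)$, $\varphi_0\in\Phi_0$, with $y>0$ and $G$ invertible, a change of variables gives
$$\mathcal H_t(\Phi,D)=\mathcal H_{ty/|\det G|}(\Phi_0,GD+z). \tag{11}$$
If $D$ is convex, and the members of $\Phi$ are convex and within $\eta$ of one affine function, Lemma 6 gives
$$\mathcal H_t(\Phi,D)\le C(t|D|\eta)^\gamma. \tag{12}$$

Let $U=[0,1]^m$. For a nonnegative quadratic form $q$, let $\det q$ be the determinant of its Hessian. Let $\Phi(q,\eta)$ consist of the continuous convex functions on $U$ that are within $\eta$ of $q$. Define
$$\tau[q]=\lim_{\eta\downarrow0}\limsup_{t\to\infty}t^{-\gamma}\mathcal H_t(\Phi(q,\eta),U),\qquad \tau=\tau(a,b)=\tau[\,|x|^2/2\,]. \tag{13}$$

**Lemma 7.** *We have $0<\tau<\infty$ and $\tau[q]=\tau(\det q)^{1/(m+2)}$.*

*Further, let $q$ be positive definite, $D$ bounded and open, and $\delta>0$. There are finite families $\Phi_t$ of convex functions on $R^m$, equal to $q$ off $D$ and tending uniformly to $q$ as $t\to\infty$, such that*
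$$\liminf_{t\to\infty}t^{-\gamma}\mathcal H_t(\Phi_t,D)\ge(\tau[q]-\delta)|D|. \tag{14}$$

**Proof.** By (12), $\tau[q]$ is finite. We prove (14) first.

Let $U_\theta=[\theta,1-\theta]^m$. Choose a smooth $\chi$ with $0\le\chi\le1$, equal to one on $U_\theta$ and supported in the interior of $U$. Take $\eta\le1$ so small that $q-3\eta\chi$ is convex. By (13), there are $t_0$ and a finite $\Phi\subset\Phi(q,\eta)$ with
$$\mathcal H_{t_0}(\Phi,U)\ge(\tau[q]-\theta)t_0^\gamma.$$
The set $U\setminus U_\theta$ is covered by $2m$ slabs of volume $\theta$. By Lemma 6(i) and (12), replacing $U$ by $U_\theta$ loses at most $C_q(t_0\theta)^\gamma$.

For $\varphi\in\Phi$ put $\tilde\varphi=\max(\varphi-2\eta,\ q-3\eta\chi)$. This function is convex, equals $\varphi-2\eta$ on $U_\theta$, and equals $q$ near $\partial U$. If $\theta$ is small, the new family therefore satisfies
$$\mathcal H_{t_0}(\tilde\Phi,U)\ge(\tau[q]-\delta)t_0^\gamma.$$

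Put $r=(t_0/t)^{1/(m+2)}$. The set $D$ contains $(|D|-o(1))r^{-m}$ grid cubes $z+rU$. On each of them, independently, replace $q$ by one of the functions
$$q(x)+r^2(\tilde\varphi-q)((x-z)/r).$$
The resulting functions are locally convex, hence convex, and they are within $O(r^2)$ of $q$. Now (11) and Lemma 6(ii) give (14).

The same tiling, applied to the two functions $q$ and $q-3\eta\chi$, shows that $\tau[q]>0$.

Let $q_1=q\circ G$ with $G$ invertible. Apply (14) to the interior of $GU$ and use (11). This gives $\tau[q_1]\ge|\det G|^{2/(m+2)}\tau[q]$. Interchanging $q$ and $q_1$ proves the formula for positive definite forms.

If $q$ is singular, cut $U$ parallel to a null direction of $q$ into $O(r^{1-m})$ convex pieces of width $r$. Each piece has volume $O(r^{m-1})$, and on it $q$ is within $O(r^2)$ of an affine function. By (12),
$$\tau[q]\le Cr^{1-m+(m+1)\gamma}=Cr^{2/(m+2)}.$$
Letting $r\to0$ gives $\tau[q]=0$. ∎

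In the last two lemmas, $\mu$, $K$ and $w$ are as in Theorem 2. We use the following standard facts about a convex body $A_0$; see [16].

A fine grid of hyperplanes in general position cuts $\partial A_0$ into finitely many compact pieces whose overlaps have area zero. In suitable orthogonal coordinates, each piece is the graph of a Lipschitz convex function $\varphi_0$ over a compact set $F$. In a cylinder around the piece, $A_0$ is the epigraph of $\varphi_0$. In a slightly smaller cylinder, bodies close to $A_0$ in the Hausdorff metric are epigraphs of convex functions uniformly close to $\varphi_0$.

By Alexandrov's theorem, $\varphi_0$ has a second-order Taylor expansion at almost every $x$. If $q_x$ is its quadratic part, the contribution of the piece to $\Omega(A_0)$ is
$$\int_Fw(x,\varphi_0(x))^\gamma(\det q_x)^{1/(m+2)}\,dx. \tag{15}$$

We also use the affine isoperimetric inequality [16, §10.5]. If $V_k$ is the volume of the unit ball, then
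$$\int_{\partial A}\kappa^{1/(k+1)}dS\le kV_k^{2/(k+1)}|A|^\gamma, \tag{16}$$
with equality exactly for ellipsoids. Thus $\Omega^*(x)<\infty$. Intersecting $K$ with a suitable ball shows that $\Omega^*(x)>0$ for $0<x<1$.

**Lemma 8.** *Let $A_0\subset K$ be a convex body, and let $\mathcal A_\delta$ be its Hausdorff $\delta$-neighbourhood among convex bodies. Then*
$$\lim_{\delta\downarrow0}\limsup_nn^{-\gamma}\mathcal H(\mathcal A_\delta,n\mu)\le\tau\,\Omega(A_0).$$

**Proof.** Extend $w$ to a continuous positive function on $R^k$; by Lemma 6(i) this can only increase $\mathcal H$.

For each boundary piece, take the closed cubes $Q$ of a grid of mesh $r$ that meet $F$. Their union $F_r$ is a neighbourhood of $F$, and $|F_r\setminus F|\to0$ as $r\to0$. Let $\Phi_{Q,\eta}$ consist of the continuous convex functions on $Q$ within $\eta$ of $\varphi_0$. Define a step function on $F_r$ by
$$\tau_r(x)=r^{-m}\lim_{\eta\downarrow0}\limsup_tt^{-\gamma}\mathcal H_t(\Phi_{Q,\eta},Q),\qquad x\in Q.$$
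For small $\delta$, the members of $\mathcal A_\delta$ differ only in thin layers over these cubes. By Lemma 6(i), the limit in the statement is at most the sum over the pieces of
$$\int_{F_r}\big(w(x,\varphi_0(x))+o(1)\big)^\gamma\tau_r(x)\,dx, \tag{17}$$
where the $o(1)$ is uniform as $r\to0$.

Suppose $\varphi_0$ has a second-order expansion at $x$. On the cube containing $x$, it differs from $q_x$ by an affine function plus $o(r^2)$. So (11) and (13) give $\limsup_{r\to0}\tau_r(x)\le\tau[q_x]$.

It remains to prove uniform integrability. Let $z$ be the centre of $Q$, and put
$$v_Q=\sum_{\sigma\in\{-1,1\}^m}\big[\varphi_0(z+r\sigma/2)+\varphi_0(z-r\sigma/2)-2\varphi_0(z)\big].$$
The difference between $\varphi_0$ and a supporting affine function at $z$ is nonnegative, and its maximum on $Q$ is attained at a vertex. That maximum is therefore at most $v_Q$. By (12), $\tau_r^{1/\gamma}\le Cv_Q/r^2$ on $Q$.

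Since $\varphi_0$ is convex and Lipschitz, its second differences along one diagonal line of cubes sum to $O(r)$. There are $O(r^{1-m})$ such lines. Hence
$$\int\tau_r^{1/\gamma}\le Cr^{m-2}\sum_Qv_Q\le C.$$
As $1/\gamma>1$, the functions $\tau_r$ are uniformly integrable. By the reverse Fatou lemma and Lemma 7, the upper limit of (17) is at most $\tau$ times (15). ∎

**Lemma 9.** *For $0<x_0<1$, let $\mathcal A$ be the family of convex bodies in $K$ of measure exactly $x_0$. Then*
$$\liminf_nn^{-\gamma}\mathcal H(\mathcal A,n\mu)\ge\tau\,\Omega^*(x_0).$$

**Proof.** Fix $A\in\mathcal A$. We first replace $A$ by a body to which Lemma 7 applies.

*Step 1: enlarging the body.* Choose $y\in\partial A$ in the interior of $K$, and points $y_j\in K\setminus A$ tending to $y$. The convex hulls $A_j$ of $A\cup\{y_j\}$ have measure greater than $x_0$, and they tend to $A$.

Let $y'\ne y$ be a boundary point of $A$ with positive curvature. The unique supporting plane at $y'$ meets $A$ only at $y'$. So, for large $j$, the supporting planes at all points near $y'$ have $y_j$ on their inner side. Thus $A_j$ and $A$ coincide near $y'$, and Fatou's lemma gives $\liminf\Omega(A_j)\ge\Omega(A)$.

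*Step 2: inserting paraboloids.* Work in the relative interior of a boundary piece of $A_j$. Let $x$ be a Lebesgue point of the integrand in (15) at which $q_x$ is positive definite. Let $P_x$ be the Taylor polynomial there, and fix a small $\theta>0$.

For all small $r$ we have $|\varphi_0-P_x|<\theta^2r^2$ on the ellipsoid $B=\{q_x(\cdot-x)\le r^2\}$. On $B$, replace $\varphi_0$ by its maximum with
$$P_x+\theta\big(r^2-q_x(\cdot-x)\big)-\theta^2r^2.$$
This polynomial is below $\varphi_0$ near $\partial B$, so convexity is preserved. It is above $\varphi_0$ where $q_x(\cdot-x)\le(1-2\theta)r^2$, and its quadratic part is $(1-\theta)q_x$. For small $r$, the new boundary thus contains a paraboloid patch that contributes to $\Omega$ at least $1-C\theta$ times the old contribution over $B$.

By Vitali's covering theorem, finitely many disjoint such ellipsoids, as small as we wish, carry almost all of (15). Make all these replacements. A closed connected locally convex set is convex. So we obtain a convex body contained in $A_j$, arbitrarily close to it, and still of measure greater than $x_0$.

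Shrink this body about a fixed interior point of $A$ until its measure is $x_0$. The ratio of the homothety tends to one as $j\to\infty$ and the ellipsoids shrink. Consequently, for each $\delta>0$, there is a body $A^*\in\mathcal A$ in the interior of $K$ with finitely many disjoint paraboloid patches that contribute at least $\Omega(A)-\delta$.

*Step 3: perturbing the patches.* In the bases of these patches choose small open sets $B_0,\dots,B_N$, over which the boundary portions have disjoint closures. Let $q_i$ be the quadratic form belonging to $B_i$. Let $w_i$ be slightly less than the minimum of $w$ on the corresponding portion. We can arrange that
$$\sum_{i=1}^Nw_i^\gamma(\det q_i)^{1/(m+2)}|B_i|\ge\Omega(A)-2\delta.$$
Over each $B_i$ with $i\ge1$, independently, perturb the boundary by the family of Lemma 7 with $t=nw_i$. For large $n$ the resulting bodies are convex, lie in $K$, and have measure $x_0+o(1)$ uniformly.

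Restore the measure of each body to exactly $x_0$ by adding a small multiple of a fixed nonnegative smooth bump over $B_0$. This preserves convexity, because $q_0$ is positive definite.

Now restrict $n\mu$ to disjoint thin layers over $B_1,\dots,B_N$, and lower its density there to $nw_i$. Lemma 6(i), (ii) and (14) show that the lower limit in the statement is at least $\tau(\Omega(A)-2\delta)$. Since $A$ and $\delta$ are arbitrary, the lemma follows. ∎

## 4. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** For the upper bound we may take $\mathcal G$ countable, by separability and dominated convergence. Divide it into the families
$$\mathcal G_j=\{f:I+(j-1)/n\le J_f\le I+j/n\},\qquad 1\le j\le\lceil nT\epsilon\rceil.$$
By (4) and Markov's inequality,
$$P\Big\{\sup_{\mathcal G_j}S_nf\ge n\epsilon\Big\}\le E\sup_{\mathcal G_j}e^{S_n\ell_f-nJ_f}\le\exp\{-nI+H_n(j/n)-j+1\}.$$
Summing over $j$ proves the upper bound.

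For the lower bound, first apply Lemma 4, with $h=1$, to a single function with $J_f\le I+\min(s_0,1/n)$. This gives
$$R_n\ge-C\log n. \tag{18}$$

Next let $s\le s_0$, and suppose that $h=H_n(s)+1\le\delta_0n$. Choose a finite subfamily of $\{J_f\le I+s\}$ whose value of $H_n$ is at least $H_n(s)-1$. Divide it into $n$ parts according to the value of $J_f$, using intervals of length $s/n$. One part $\mathcal E$ has
$$H_n(\mathcal E)\ge H_n(s)-1-\log n,$$
and it satisfies (7) with $J\le I+s$. Since $e_n(x+1)\le C(e_n(x)+1)$, Lemma 4 gives
$$R_n\ge H_n(s)-ns-Ce_n(H_n(s))-C\log n.$$

In the remaining cases, $s>s_0$ or $H_n(s)+1>\delta_0n$. Then $H_n(s)-ns-CH_n(s)^2/n\le0$ if $C$ is large enough, so the same inequality follows from (18). This proves (3). The last assertion of the theorem is Lemma 5. ∎

**The term $H^2/n$ is needed.** Let $\epsilon<1/2$, and let $\mu$ be uniform on $2N$ points. Fix a set $A_0$ of $N$ points. Take the family of all $N$-point sets that have at most $j$ points outside $A_0$. All members of $\mathcal G$ have the same law and the same tilt $t$. The constants of Theorem 1 can therefore be chosen independently of $N$ and $j$.

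Let $j=o(n)$, and choose $N$ so large, given $n$, that repetitions in the sample are negligible. In their absence, the largest count is $\min(B+j,n)$, where $B=n\mu_n(A_0)$ is binomial. The same holds for the complements, with $n-B$ in place of $B$. Hence $H=H_n(\mathcal G)=tj+O(1)$.

Here $I'(\epsilon)=t$ and $I''\ge4$. Chernoff's bound gives
$$R_n\le n\{I(\epsilon)-I(\epsilon-j/n)\}+O(1)\le tj-2j^2/n+O(1)\le H-cH^2/n+O(1).$$

**Proof of Theorem 2.** It suffices to consider nonempty compact convex subsets of $K$. Each is the limit, both pointwise and in the Hausdorff metric, of a decreasing sequence of intersections of $K$ with rational polytopes. So the family is separable. The measures of its members fill $[0,1]$, so $\epsilon$ is regular and $I=d(p)$. Bronshtein's brackets show that $D_n\to0$.

*Upper bound.* Let $\xi$ have intensity $n\mu$. The event that $\xi$ has exactly $n$ points has probability at least $1/(e\sqrt n)$. Conditionally on it, $\xi$ is distributed as $n\mu_n$, and (10) gives, for every set $A$,
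$$\log L_A=nI+\lambda\big(\xi(A)-n\mu(A)-n\epsilon\big).$$
Therefore, for any countable family $\mathcal A$,
$$P\Big\{\sup_{\mathcal A}(\mu_n(A)-\mu(A))\ge\epsilon\Big\}\le e\sqrt n\,\exp\{-nI+\mathcal H(\mathcal A,n\mu)\}. \tag{19}$$

Fix $\delta>0$ and a compact convex set $A_0\subset K$. If $\mu(A_0)=p$, then by Lemma 8 and (19), $A_0$ has an open neighbourhood for which the probability in (19) is at most
$$\exp\{-nI+(\tau(a,b)\Omega(A_0)+\delta)n^\gamma\} \tag{20}$$
for large $n$.

If $\mu(A_0)\ne p$, then $d(\mu(A_0))>I$. All sets near $A_0$ lie in one small enlargement of $A_0$ and have nearly the same measure. Apply Chernoff's bound to this enlargement. By the lower semicontinuity of the binomial rate, $A_0$ has a neighbourhood with probability at most $e^{-n(I+c)}$.

By Blaschke's selection theorem, finitely many of these neighbourhoods cover the family. Thus the probability of an excess of $\epsilon$ is at most
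$$\exp\{-nI+(\tau(a,b)\Omega^*(p)+o(1))n^\gamma\}.$$
A deficit on $A$ is an excess on $A^c$. Passing to complements interchanges $a$ and $b$, and replaces $p$ by $1-p$. Hence $\limsup n^{-\gamma}R_n\le\Gamma$.

*Lower bound.* Let $\mathcal A$ be a finite family of sets of measure $p$. Write $H_j$ for the quantity (2) of their centred indicators at sample size $j$, with $H_0=0$. The exponential factor in $L_A$ now equals one. So, for a Poisson variable $N$ of mean $n$,
$$e^{\mathcal H(\mathcal A,n\mu)}=Ee^{H_N}.$$
By Lemma 2, $H_j\le H_n+(j-n)_+H_n/n$. Since $H_n\le Cn$, it follows that
$$\mathcal H(\mathcal A,n\mu)\le H_n+CH_n^2/n+\log2. \tag{21}$$

Apply (21) to the convex bodies of measure $p$, and to the complements of those of measure $1-p$. All these sets have $J_f=I$, so $H_n\le H_n(1/n)$. The latter is $o(n)$ by Lemma 5. Lemma 9, used with $(a,b)$ and with $(b,a)$, now gives
$$\liminf_nn^{-\gamma}H_n(1/n)\ge\Gamma.$$
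Theorem 1 with $s=1/n$ yields $\liminf n^{-\gamma}R_n\ge\Gamma$. ∎

## 5. Some Applications of the Results of Section 4

The first-order rate depends only on the measure of a set, and so says nothing about the shape of the set that deviates. The second term does.

**Theorem 3.** *Let $\mu$ be uniform on an ellipsoid $K\subset R^k$, $k\ge2$, and let $0<\epsilon<1$. For the family of closed convex sets,*
$$R_n\sim kV_k^{2/(k+1)}\max\{\tau(a,b)p^\gamma,\ \tau(b,a)(1-p)^\gamma\}\,n^\gamma.$$
*For each $\delta>0$, the following holds with conditional probability tending to one, given $D_n\ge\epsilon$. Every closed convex $A\subset K$ with $|\mu_n(A)-\mu(A)|\ge\epsilon$ is within Hausdorff distance $\delta$ of an ellipsoid in $K$ of measure $p$ or $1-p$.*

**Proof.** The body $K$ contains ellipsoids of every measure in $(0,1)$. By (16), $\Omega^*(x)=kV_k^{2/(k+1)}x^\gamma$, and only ellipsoids attain this value. The first assertion now follows from Theorem 2.

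The sets at distance at least $\delta$ from all the ellipsoids in question form a compact family. At each member, the upper bound in the proof of Theorem 2 is either exponentially smaller than $e^{-nI}$, or of the form (20) with a coefficient of $n^\gamma$ strictly below $\Gamma$. This is true for both signs of the deviation.

A finite cover therefore bounds the probability that some member deviates by $\exp\{-nI+(\Gamma-c)n^\gamma\}$. Divide by $P\{D_n\ge\epsilon\}$. ∎

When only the order of $R_n$ is wanted, entropy estimates suffice.

**Theorem 4.** *Let $\mathcal A$ be a separable family of sets whose measures are dense in $[0,1]$. Let $0<\epsilon<1$ and $\alpha>0$. Suppose that for all small $\delta$:*

(i) *$\mathcal A$ is covered by $\exp(C\delta^{-\alpha})$ brackets of $\mu$-size $\delta$;*

(ii) *$\mathcal A$ contains $\exp(c\delta^{-\alpha})$ sets of measure $p$ whose pairwise symmetric differences have measure at least $\delta$.*

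*Then $R_n$ is of exact order $n^{\alpha/(1+\alpha)}$.*

**Proof.** Take $\delta=n^{-1/(1+\alpha)}$. By (i) and Chernoff's bound,
$$P\{D_n\ge\epsilon\}\le2\exp\{C\delta^{-\alpha}-nI(\epsilon-\delta)\}.$$
Since $I$ is locally Lipschitz, this gives the upper bound.

For two sets $A,B$ from (ii),
$$\mu e^{(\ell_A+\ell_B)/2}=1-\tfrac12(\sqrt a-\sqrt b)^2\mu(A\triangle B)\le e^{-c\delta}.$$
For nonnegative numbers, $\max y_i\ge\sum y_i-\sum_{i<j}\sqrt{y_iy_j}$. So any $N$ of these sets give
$$e^{H_n(1/n)}\ge N-N^2e^{-cn\delta}.$$
Take $\log N$ to be a small multiple of $n\delta=\delta^{-\alpha}$. Condition (i) implies $D_n\to0$, and Theorem 1 gives the lower bound. ∎

For two examples, let $\mu$ be uniform on $[0,1]^k$, $k\ge2$.

1. Take the sets $\{x_k-\varphi(x_1,\dots,x_{k-1})\le t\}$, where $t$ is real and $\varphi$ lies in the unit ball of the Hölder space of order $\beta>0$. This family falls under Theorem 3 of [17]. Here $\alpha=(k-1)/\beta$, and $R_n$ has order $n^{(k-1)/(k-1+\beta)}$. Thus every power of $n$ strictly between $0$ and $1$ occurs.

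2. Take the closed lower layers, that is, the closed subsets of the cube that contain, with each point, all coordinatewise smaller points. These are among the sets of Theorem 6 of [17]. Here $\alpha=k-1$, and $R_n$ has order $n^{(k-1)/k}$.

In both examples, (i) is classical [9, Chapter 8]. For (ii), start from a half-space of measure $p$, bounded by $x_k=p$ in the first example and by $\sum x_i=\text{constant}$ in the second. Along its boundary place $cr^{1-k}$ disjoint smooth bumps of integral zero, width $r$ and height $cr^\beta$, with $\beta=1$ in the second example. Every choice of signs gives a set of the family with measure $p$. The Varshamov–Gilbert bound supplies $\exp(cr^{1-k})$ choices at mutual distance at least $cr^\beta$.
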